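# SPLIT CODES: GENERALIZED MODEL SPLITTING IS ORDER-OPTIMAL FOR UPLOADING NOISE-STABLE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client in Split Federated Learning (SFL) uploads one activation per sample and one summed update for the layers it keeps. Resource-aware methods search for the cheapest cut, which leaves open whether a protocol of a different shape could be far cheaper. We show that it cannot, once cuts are generalized and gradients are noise-stable. A *split code* uploads $k$ linear coordinates of the summed gradient and a short description of each sample. We consider one training step with i.i.d. samples from a known distribution, shared labels and a free downlink, and we write the data as a function of a Gaussian latent vector. Every interactive protocol with $R$ uplink bits and relative root-mean-square error $\varepsilon$ is then matched by a split code with $\mathrm{poly}(1/\tau,1/\eta)\,R+5$ bits and error at most $\varepsilon+\omega(\tau)+5\eta$. Here $\omega(\tau)$ is the sensitivity of the per-sample gradient to latent noise of variance $\tau$. The factor does not depend on the architecture, the weights, any dimension or the batch size, and the result holds on the links of all independent clients at once. For a ReLU network with a linear bottleneck, Gaussian inputs, a linear loss and well-spread weights, an ordinary layer cut is already order-optimal at a small constant error. Without the sensitivity term, no universal factor exists.

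## 1 INTRODUCTION

A server can obtain the gradient of a client's mini-batch in two basic ways. In Federated Learning (FL) (McMahan et al., 2017), the client sums over its samples and uploads a vector as large as the model. In split learning (Gupta & Raskar, 2018), it uploads a representation of each sample and the server forms the sum. Split Federated Learning (SFL) (Thapa et al., 2022) does the former below a cut layer $L$ and the latter above it. With batch size $B$ and aggregation after every step, the upload has

$$d_L+B\,a_L \tag{1}$$

entries, where $d_L$ counts the client-side parameters and $a_L$ is the activation size.

The best cut depends on the client. PyramidSFL (Anonymous, 2026) chooses one cut per client from its resource profile and trains a shared server-side model on the stacked activations. Its authors observe that tuning the cut enlarges the region in which SFL beats FL, but that a boundary remains. Such comparisons range only over cuts. An unrestricted protocol could encode the batch jointly, exploit cancellations between samples, and interact with the server. A sum of $B$ vectors has many decompositions, so describing the sum could be much cheaper than describing its terms. This leads to the question: *Is there a substantially cheaper way to upload a gradient than to sum one part on the client and describe the rest sample by sample?*

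We prove that there is none for noise-stable gradients. The notion of a cut must first be widened, because a network with redundant neurons wastes bits at every layer cut. A *split code* replaces the client-side layers by a subspace of the parameters, and the activation by any description of one sample. Our results concern a single step, i.i.d. samples from a known distribution, shared labels and uplink bits. In this setting we contribute the following.

- **Optimality for arbitrary models.** Every protocol is matched by a split code, up to a dimension-free factor in bits and an additive error governed by noise sensitivity (Theorem 2.4). The theorem holds at every error level and for any weights, trained or not.
- **A minimum-cut formula.** Up to the same losses, the optimal cost is the minimum of $k+B\rho$ along a trade-off curve defined by one sample (Corollary 2.5). Independent clients can each choose a cut from their own budget (Corollary 2.6).
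- **Consequences for networks.** We bound the noise sensitivity of smooth deep networks and prove that layer cuts are order-optimal for a family of bottleneck ReLU networks. We also show that the sensitivity term cannot be dropped (Section 3).

## 2 SPLIT CODE DESIGN

Fix a model with $d$ parameters and its current weights. We first describe one client and omit its index.

**Data Heterogeneity.** Each client has its own distribution. A sample consists of a label $y$ from a finite set and an input. The input is a measurable function of $(x,y)$, where the *latent vector* $x\sim N(0,I_m)$ is independent of $y$. Every distribution on Euclidean inputs has such a representation, and any representation may be used. Let $g(x,y)\in\mathbb R^d$ be the per-sample gradient and put $\varphi=g-\mathbb E[g\mid y]$. For a random vector we write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$.

**Assumption 2.1 (Sampling).** *The samples $(x_i,y_i)_{i\le B}$ of a client are i.i.d., and $\sigma=\|\varphi\|_{L^2}\in(0,\infty)$. The batches of different clients are independent.*

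**System Heterogeneity.** Client $j$ has batch size $B_j$ and uplink bandwidth $b_j$. An upload time $t$ gives it a budget of $R_j=b_jt$ bits.

**Problem Formulation.** All parties know the weights, the distributions and the labels, and they share randomness. They may exchange self-delimiting messages for any number of rounds. Computation and the downlink are free, and the cost on a link is the expected number of uploaded bits. The server knows $\mathbb E[g\mid y]$, so its task is to estimate $S=\sum_{i\le B}\varphi(x_i,y_i)$. The *error* of an estimate $\hat S$ is

$$\varepsilon=\frac{\|S-\hat S\|_{L^2}}{\sigma\sqrt B}.$$

Thus the error is measured against the sampling noise of the batch, and sending nothing achieves $\varepsilon=1$. Mutual information is measured in nats.

**Definition 2.2 (Noise sensitivity).** *For $\tau\in(0,1)$, let $x_\tau=\sqrt{1-\tau}\,x+\sqrt\tau\,z$ with $z$ an independent standard Gaussian. Put*

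$$P_\tau\varphi(x,y)=\mathbb E_z\,\varphi(x_\tau,y),\qquad \omega(\tau)=\|\varphi-P_\tau\varphi\|_{L^2}/\sigma .$$

For every fixed problem, $\omega(\tau)\to0$ as $\tau\to0$. A family of problems is *noise-stable* if this convergence is uniform over the family.

### 2.1 SPLIT CODES

A split code consists of a $k$-dimensional subspace of $\mathbb R^d$ and a channel that maps one sample to a description $A$ with $I(x;A\mid y)\le\rho$. Let $Q$ project onto the orthogonal complement of the subspace. The client uploads the rounded coordinates of $S$ in the subspace and the descriptions $A_1,\dots,A_B$. The server outputs

$$\hat S=\mathrm{round}\big((I-Q)S\big)+\sum_{i\le B}\mathbb E\big[Q\varphi(x_i,y_i)\mid A_i,y_i\big].$$

A layer cut is the case in which the subspace is spanned by the client-side weights and $A$ describes the activation.

One nested sequence of subspaces will suffice. Let $Q_k$ remove the top $k$ eigenvectors of $\mathbb E\varphi\varphi^\top$, with $Q_k=0$ for $k\ge d$. Define

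$$\Delta(k,\rho)=\inf_{A:\ I(x;A\mid y)\le\rho}\ \frac{\big\|Q_k\varphi-\mathbb E[Q_k\varphi\mid A,y]\big\|_{L^2}}{\sigma}.$$

This is Shannon's distortion–rate function for one projected gradient. It does not involve $B$.

**Proposition 2.3 (Cost of a split code).** *Under Assumption 2.1, for all $k$, $\rho$ and $\eta\in(0,1)$, some split code has error at most $\Delta(k,\rho)+\eta$ and costs at most $2k\log_2(4/\eta)+4B\rho+5$ bits. It uses no downlink, and its error vector has mean zero.*

### 2.2 OPTIMALITY OF SPLITTING

Our main theorem is the converse. It uses only the information held by the server, so it covers every protocol with $R$ uplink bits.

**Theorem 2.4 (Converse for arbitrary protocols).** *Let Assumption 2.1 hold. Let $M$ be any random variable with $I(x_{1:B};M\mid y_{1:B})\le R$, where $R>0$. Suppose that some estimate computed from $(M,y_{1:B})$ has error at most $\varepsilon$. Then for all $\tau,\eta\in(0,1)$, with $\Lambda=4\tau^{-4}\eta^{-8}$,*

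$$\Delta\Big(\lfloor\Lambda R\rfloor,\ \frac{\Lambda R}{B}\Big)\ \le\ \varepsilon+\omega(\tau)+4\eta. \tag{2}$$

The proof is in Appendix A and has three steps.

1. We project the server's estimate onto sums of single-sample functions. This does not increase the error.
2. We remove $O(R)$ output directions from the resulting function and smooth it. Its Jacobian then has approximate rank $O(R/B)$. Otherwise the Jacobians of the $B$ samples would together carry more directions than $R$ nats can describe.
3. We show that a smooth map with an approximately low-rank Jacobian can be described at a low rate, even though the range of the Jacobian varies with the sample.

Let $R_B^*(\varepsilon)$ be the infimum of the cost over all protocols with error at most $\varepsilon$. Define the *minimum cut*

$$\mathsf C_B(\varepsilon)=\inf\{k+B\rho:\ \Delta(k,\rho)\le\varepsilon\}.$$

**Corollary 2.5 (Minimum-cut formula).** *Under Assumption 2.1, for $\tau\in(0,1)$ and $0<\eta<\varepsilon<1$,*

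$$\frac{\mathsf C_B(\varepsilon+\omega(\tau)+4\eta)}{2\Lambda}\ \le\ R_B^*(\varepsilon)\ \le\ 2\log_2(4/\eta)\,\mathsf C_B(\varepsilon-\eta)+5 .$$

The optimal cost therefore has the form of Equation 1, with $k$ in place of the parameter count and $\rho$ in place of the activation size.

### 2.3 CLIENT-SPECIFIC SPLITTING

With several clients, the server estimates $\sum_jS_j$, and the error is normalized by $(\sum_jB_j\sigma_j^2)^{1/2}$. A protocol may relay information between clients through the server.

**Corollary 2.6 (All links at once).** *Let Assumption 2.1 hold, and let a protocol have error $\varepsilon$ and cost at most $R_j>0$ on link $j$. For $\tau,\eta\in(0,1)$, let client $j$ use the code of Proposition 2.3 with*

$$k_j=\lfloor\Lambda R_j\rfloor,\qquad \rho_j=\Lambda R_j/B_j .$$

*Then the error is at most $\varepsilon+\max_j\omega_j(\tau)+5\eta$, and link $j$ carries at most $2\Lambda\log_2(16/\eta)R_j+5$ bits.*

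PyramidSFL solves its latency problem one client at a time. Corollary 2.6 shows that, for uplink cost and up to the stated losses, such a separation survives comparison with all protocols.

**Successive Steps.** When every step uses a fresh batch, the past is independent of that batch. Conditioning on the past, the results apply at each step of a training run, including to protocols with memory.

**Misspecified Distributions.** A split code does not require exact knowledge of the data. Suppose that it uses $Q_k$ and has per-sample error $\varepsilon_0$ under a reference law, and that the true law has density at most $\kappa$ relative to the reference. Under the reference, the second-moment matrix of the per-sample residual is at most $\sigma^2I/(k+1)$. Under the true law, the mean of the residual therefore has squared norm at most $\kappa\sigma^2/(k+1)$. Before rounding, the squared error is at most $\kappa(\varepsilon_0^2+B/(k+1))$.

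## 3 RESULTS ON NEURAL NETWORKS

The proofs for this section are in Appendix B.

**Smooth Networks.** Consider a depth-$D$ network with $z_l=W_lh_{l-1}+c_l$ and $h_l=\mathrm{act}(z_l)\in\mathbb R^{a_l}$, with cross-entropy loss on $z_D$. Let $g$ be the gradient in the weight matrices.

**Proposition 3.1 (Noise sensitivity).** *Suppose that $h_0$ is 1-Lipschitz in $x$, that $|\mathrm{act}'|,|\mathrm{act}''|\le1$, and that $\|W_l\|_{\rm op}\le\beta$ with $\beta\ge1$. Then*

$$\omega(\tau)^2\le4D^2\beta^{4D}\,\tau\cdot\frac{\sum_{l<D}(\mathbb E\|h_l\|^2+a_l)}{\sigma^2}.$$

For fixed $D$ and $\beta$, such networks form a noise-stable family at all widths whenever the last ratio is bounded. No randomness of the weights is needed.

**Layer Cuts.** Theorem 2.4 reduces a lower bound for a batch to two facts about one sample. By orthogonality of conditional expectation,

$$\sigma^2\Delta(k,\rho)^2\ \ge\ \|Q_k\varphi\|_{L^2}^2-\sup_{I(x;A\mid y)\le\rho}\big\|\mathbb E[\varphi\mid A,y]\big\|_{L^2}^2. \tag{3}$$

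We apply this to the network

$$N(x)=\sum_{i\le n}\mathrm{ReLU}(\langle w_i,Ux\rangle),\qquad x\sim N(0,I_{a_0}).$$

The bottleneck $U\in\mathbb R^{a\times a_0}$ has orthonormal rows, with $a_0\ge2a$, and $W\in\mathbb R^{n\times a}$ has unit rows $w_i$. The loss is linear in the output, so we take the per-sample gradients to be $\nabla_UN$ and $\nabla_WN$. For an even $q\ge2$, call $W$ *$q$-spread* if

$$\frac{n}{2a}I\preceq W^\top W\preceq\frac{2n}{a}I,\qquad\big(\langle w_i,w_{i'}\rangle^{q-1}\big)_{i,i'}\preceq2I.$$

For independent uniform rows and $a^2\le n\le a^{(q-2)/2}$, this holds with probability tending to one as $a\to\infty$. The first condition follows from covariance concentration and the second from Gershgorin's theorem.

**Theorem 3.2 (Layer cuts at constant error).** *For every even $q\ge2$ there are $\varepsilon_q,c_q,a_q>0$ with the following property. Let $W$ be $q$-spread, $a\ge a_q$, $B\ge1$ and $0<\varepsilon\le\varepsilon_q$. Put*

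$$\mathsf m=\min\{Ba_0,\ \ aa_0+Ba,\ \ aa_0+na\}.$$

*The optimal cost of delivering the batch gradient of each of the two layers with error at most $\varepsilon$ lies between $c_q\mathsf m$ and $O_q(\mathsf m\log(2/\varepsilon))$.*

The three terms are Equation 1 at the three possible cuts. No compression scheme can therefore spend a vanishing number of bits per entry of the best cut. For $a_0=B=a^2$ and $n=a^3$, the interior cut has size $2a^3$, whereas the other two have size at least $a^4$.

**Role of Noise Stability.** The term $\omega(\tau)$ cannot be removed.

**Proposition 3.3.** *For every large $B$, some $\varphi$ satisfying Assumption 2.1 has $R_B^*(0)=O(B\log\log B)$ and $\mathsf C_B(1/2)=\Omega(B\log B)$.*

## 4 RELATED WORK

**Split Federated Learning.** Liao et al. (2024) merge activations across clients, and Han et al. (2024) and Dachille et al. (2024) study convergence and the effect of the cut. Singh et al. (2019) compare the traffic of FL and split learning by counting entries. Cut selection has been solved as a graph minimum cut (Fast AI Model Partition, 2025) and under heterogeneous resources (Anonymous, 2026; Radovič et al., 2026). These works optimize within a prescribed family of protocols. Sufficient factors (Xie et al., 2016) and principal-component compression (Yu et al., 2018) are earlier instances of the two halves of a split code. Our contribution is the converse.

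**Communication Lower Bounds.** Bounds for mean estimation and gradient compression (Zhang et al., 2013; Suresh et al., 2017; Safaryan et al., 2022) treat worst-case vectors or specific parametric families. They do not determine the cost for a given network, whose gradient may be much cheaper than an arbitrary vector in $\mathbb R^d$. Abelson (1980) uses ranks of derivatives to count exact real messages, and Zhu & Blaschko (2021) count constraints to predict gradient inversion. Exact ranks give no bound at a fixed error. Guo & Verdú (2005) derive single-user formulas for randomly spread sums by the replica method. We know of no earlier dimension-free converse of the form of Equation 2.

**Proof Techniques.** The first step is the projection of Hoeffding (1948). Bounding mutual information by Fisher information through a log-Sobolev inequality is a known device (see Aras et al., 2019). Adding the Jacobians of independent summands is in the spirit of Terracini's lemma on secant varieties. The conclusion resembles the two-part decomposition of Bernoulli processes (Bednorz & Latała, 2014), which we do not use.

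## 5 CONCLUSION

For noise-stable gradients, summing on the client and describing samples separately account for all uplink savings, up to a dimension-free factor and a small additive error. This reduces the optimal cost for any model and batch size to a problem about one sample.

The factor $\Lambda$ is large, so the result settles scaling and does not rule out useful constant-factor gains. General split codes need not be computationally efficient or offload work from the client. We also do not treat the drift caused by local steps. It remains open whether a polylogarithmic factor suffices without noise stability.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A.1 states the external results used, and Appendices A and B contain the proofs.

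## A OPTIMALITY ANALYSIS OF SPLIT CODES

### A.1 SETUP AND EXTERNAL RESULTS

Norms and inner products of matrices and tensors are Frobenius unless marked otherwise. Besides standard facts on entropy and Hermite expansions, we use three results.

**(E1) Log-Sobolev inequality** (Gross, 1975). For a standard Gaussian $x$ and a smooth, positive, bounded $p$,
$$\mathbb E[p\ln p]-\mathbb Ep\,\ln\mathbb Ep\le\tfrac12\mathbb E\big[\|\nabla p\|^2/p\big].$$

**(E2) I-MMSE identity** (Guo et al., 2005). Let $X$ be square-integrable and $z$ an independent standard Gaussian. Then $I(X;\sqrt tX+z)=\frac12\int_0^t\mathrm{mmse}(u)\,du$, where $\mathrm{mmse}(u)=\mathbb E\|X-\mathbb E[X\mid\sqrt uX+z]\|^2$ is nonincreasing. In particular, for $Y=X+\sqrt v\,z$,
$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le2v\,I(X;Y).$$

**(E3) Channel simulation** (Li & El Gamal, 2018). With shared randomness, a channel whose input and output have mutual information $J$ bits can be simulated exactly by a prefix-free message of expected length at most $J+\log_2(J+1)+5$. This is at most $4I+5$, where $I$ is the information in nats.

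For a smooth $f(x,y)$ with Jacobian $F=\nabla_xf\in\mathbb R^{d\times m}$ and for $\theta>0$, define

$$V_\theta(f)=\mathbb E\,\mathrm{tr}\big[F^\top(I+FF^\top/\theta)^{-1}F\big]=\mathbb E\sum_{\lambda}\frac{\theta\lambda}{\theta+\lambda},$$

where $\lambda$ runs over the eigenvalues of $FF^\top$. Within a factor of two, this equals $\mathbb E\sum_\lambda\min\{\lambda,\theta\}$. It is our measure of approximate rank.

### A.2 AUXILIARY BOUNDS

**Lemma A.1 (Smoothing).** *Let $\psi(x,y)$ be square-integrable, $f=P_\tau\psi$ and $F=\nabla_xf$. Then $f$ is smooth in $x$, and*

$$F=\sqrt{\tfrac{1-\tau}{\tau}}\ \mathbb E_z\big[\psi(x_\tau,y)z^\top\big],\qquad \mathbb EFF^\top\preceq\frac{\mathbb E\psi\psi^\top}{\tau},\qquad\mathbb E\|\nabla_x^2f\|^2\le\frac{\|\psi\|_{L^2}^2}{\tau^2}.$$

*Proof.* Differentiating the Gaussian kernel gives smoothness and the formula for $F$. The coordinates of $z$ are orthonormal, so Bessel's inequality gives $\|F^\top v\|^2\le\tau^{-1}\mathbb E_z\langle v,\psi(x_\tau,y)\rangle^2$ for every $v$. This proves the second claim.

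Let $\psi_n$ be the Hermite component of degree $n$ in $x$. Then $\mathbb E\|\nabla_x^2f\|^2=\sum_nn(n-1)(1-\tau)^n\|\psi_n\|_{L^2}^2$. The last claim follows from $n^2e^{-\tau n}\le\tau^{-2}$. □

**Lemma A.2 (Gaussian posterior means).** *Let $z$ be a standard Gaussian vector independent of $\mathcal G$. Put $\hat z=\mathbb E[z\mid M,\mathcal G]$ and $\Gamma=\mathbb E[\hat z\hat z^\top\mid\mathcal G]$. Then $0\preceq\Gamma\preceq I$ and $\mathbb E\,\mathrm{tr}\,\Gamma\le2I(z;M\mid\mathcal G)$.*

*Proof.* The first claim is Jensen's inequality. A law with mean $u$ has relative entropy at least $\|u\|^2/2$ from the standard Gaussian, by the variational formula with test function $\langle u,\cdot\rangle$. Apply this to the law of $z$ given $(M,\mathcal G)$ and average. □

In the next two lemmas, $M$, $R$ and $\varepsilon$ are as in Theorem 2.4, and we rescale so that $\sigma=1$. We take $\hat S=\mathbb E[S\mid M,y_{1:B}]$, which satisfies $\|S-\hat S\|_{L^2}\le\varepsilon\sqrt B$ and $\|\hat S\|_{L^2}\le\sqrt B$. A square-integrable $u(x,y)\in\mathbb R^d$ is *centered* if $\mathbb E[u\mid y]=0$.

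**Lemma A.3 (Additive projection).** *There is a centered $\chi$ with $\|\chi\|_{L^2}\le1$ and $\|\varphi-\chi\|_{L^2}\le\varepsilon$ such that, for every centered $u$,*

$$\mathbb E\Big\langle\hat S,\sum_iu(x_i,y_i)\Big\rangle=B\,\mathbb E\langle\chi,u\rangle. \tag{4}$$

*Proof.* By independence, $u\mapsto B^{-1/2}\sum_iu(x_i,y_i)$ is an isometry on centered functions. Its image is a closed subspace containing $S$. Define $\chi$ so that $\sum_i\chi(x_i,y_i)$ is the orthogonal projection of $\hat S$ onto this subspace. Equation 4 is the defining property of the projection. The norm bounds hold because projections are contractions. □

**Lemma A.4 (Little information forces a low-rank Jacobian).** *Let $\Pi$ be a fixed orthogonal projection and $\psi=\Pi\chi$. Suppose that $\mathbb E\psi\psi^\top\preceq\mu I$. Then for all $\theta>0$,*

$$V_\theta(P_\tau\psi)^3\le\frac{R\theta}{2\tau^2B}+\frac{2R\mu}{\tau^3}. \tag{5}$$

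*Proof.* Write $F=\nabla_xP_\tau\psi$ and $V=V_\theta(P_\tau\psi)$, and define the test matrix

$$T(x,y)=(I+FF^\top/\theta)^{-1}F.$$

It has the same singular vectors as $F$, with each singular value $t$ replaced by $t/(1+t^2/\theta)$. Hence $\Pi T=T$ and $TT^\top\preceq FF^\top$. Together with Lemma A.1, this gives

$$\mathbb E\langle F,T\rangle=V,\qquad\mathbb E\|T\|^2\le V,\qquad TT^\top\preceq\frac\theta4I,\qquad\mathbb ETT^\top\preceq\frac\mu\tau I. \tag{6}$$

*The test vector.* Let $w_1,\dots,w_B$ be standard Gaussian vectors independent of everything else. Put

$$x_i'=\sqrt{1-\tau}\,x_i+\sqrt\tau\,w_i,\qquad z_i=\sqrt\tau\,x_i-\sqrt{1-\tau}\,w_i.$$

The vectors $x_i'$ and $z_i$ are independent standard Gaussians, and $x_i=\sqrt{1-\tau}\,x_i'+\sqrt\tau\,z_i$. Let $T_i=T(x_i',y_i)$ and $\Xi=\sum_iT_iz_i$.

Averaging $\Xi$ over the $w_i$ gives $\sum_iu(x_i,y_i)$, where $u(x_1,y_1)=\mathbb E[T_1z_1\mid x_1,y_1]$ is centered. Equation 4, the identity $\Pi T=T$ and Lemma A.1 yield

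$$\mathbb E\langle\hat S,\Xi\rangle=B\,\mathbb E\langle\psi(x_1,y_1),T_1z_1\rangle=B\sqrt{\tfrac{\tau}{1-\tau}}\ V\ \ge\ B\sqrt\tau\,V. \tag{7}$$

*The information bound.* Let $\mathcal G=(x_{1:B}',y_{1:B})$, $z=z_{1:B}$ and $\mathbf T=[T_1\ \cdots\ T_B]$, so that $\Xi=\mathbf Tz$. The chain rule gives

$$I(z;M\mid\mathcal G)\le I(x'_{1:B},z;M\mid y_{1:B})=I(x_{1:B};M\mid y_{1:B})\le R.$$

With $\hat z$ and $\Gamma$ as in Lemma A.2, we obtain $\mathbb E\,\mathrm{tr}\,\Gamma^2\le\mathbb E\,\mathrm{tr}\,\Gamma\le2R$. Put $K=\mathbf T\mathbf T^\top=\sum_iT_iT_i^\top$. The matrix $\mathbf T$ is determined by $\mathcal G$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\|\mathbf T\hat z\|^2=\mathbb E\,\mathrm{tr}(\mathbf T^\top\mathbf T\,\Gamma)\le\big(2R\ \mathbb E\,\mathrm{tr}K^2\big)^{1/2}.$$

The estimate $\hat S$ is determined by $(M,\mathcal G)$. Therefore

$$\mathbb E\langle\hat S,\Xi\rangle=\mathbb E\langle\hat S,\mathbf T\hat z\rangle\le\sqrt B\,\big(2R\ \mathbb E\,\mathrm{tr}K^2\big)^{1/4}. \tag{8}$$

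*Independence across samples.* The $T_i$ are i.i.d., so Equation 6 implies

$$\mathbb E\,\mathrm{tr}K^2=B\,\mathbb E\,\mathrm{tr}\big[(TT^\top)^2\big]+B(B-1)\,\mathrm{tr}\big[(\mathbb ETT^\top)^2\big]\le BV\Big(\frac\theta4+\frac{B\mu}{\tau}\Big).$$

Combining this with Equations 7 and 8 and taking fourth powers gives

$$\tau^2B^4V^4\le2RB^3V\Big(\frac\theta4+\frac{B\mu}\tau\Big).$$

The quantity $V$ is finite by Lemma A.1, and Equation 5 follows. □

The two terms of Equation 5 correspond to the two halves of a split code. The first will fix the per-sample rate and the second the dimension of the subspace.

**Lemma A.5 (A low-rank Jacobian gives a short description).** *Let $f(x,y)$ be square-integrable and smooth in $x$, with finite $G_1=\mathbb E\|\nabla_xf\|^2$ and $G_2=\mathbb E\|\nabla_x^2f\|^2$. Let $\theta,s>0$ and $V=V_\theta(f)$. Then there are a description $A$ and an estimate $\hat f(A,y)$ such that*

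$$I(x;A\mid y)\le\frac{V+2s^2G_2}{2s^2\theta},\qquad\|f-\hat f\|_{L^2}\le\sqrt{V+2s^2G_2+s^2G_1}+s\sqrt{G_1}.$$

*Proof.* Let $F=\nabla_xf$, and let $z\in\mathbb R^m$ and $z'\in\mathbb R^d$ be fresh standard Gaussians. Define

$$X=f+sFz,\qquad A=X+s\sqrt\theta\,z'.$$

Given $(x,y)$, the description $A$ is Gaussian with mean $f$ and covariance $s^2C$, where $C=\theta I+FF^\top$. The noise is thus largest in the directions in which $f$ varies most.

*Rate.* Let $p(a\mid x,y)$ be the density of $A$, which is smooth, positive and bounded. Apply (E1) to $x\mapsto p(a\mid x,y)$, integrate over $a$, and average over $y$. This bounds $I(x;A\mid y)$ by half the expected trace of the Fisher information of $A$ about $x$. For our Gaussian family, that trace is

$$\frac{\mathrm{tr}(F^\top C^{-1}F)}{s^2}+\frac12\sum_{l\le m}\big\|C^{-1/2}(\partial_lC)C^{-1/2}\big\|^2.$$

The first term has expectation $V/(s^2\theta)$. For the second, note that $\partial_lC=(\partial_lF)F^\top+F(\partial_lF)^\top$. Since $\|C^{-1/2}\|_{\rm op}\le\theta^{-1/2}$ and $\|C^{-1/2}F\|_{\rm op}\le1$,

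$$\big\|C^{-1/2}(\partial_lC)C^{-1/2}\big\|\le2\|\partial_lF\|/\sqrt\theta.$$

The second term therefore has expectation at most $2G_2/\theta$. This proves the rate bound.

*Error.* The vector $X$ is a function of $(x,y,z)$, and $A$ depends on these only through $X$. Hence

$$I(X;A\mid y)=I(x;A\mid y)+\tfrac12\mathbb E\ln\det(I+FF^\top/\theta)\le\frac{V+2s^2G_2}{2s^2\theta}+\frac{G_1}{2\theta}.$$

Let $\hat f=\mathbb E[X\mid A,y]$. Applying (E2) for each $y$ with $v=s^2\theta$ gives $\|X-\hat f\|_{L^2}^2\le V+2s^2G_2+s^2G_1$. Finally, $\|f-X\|_{L^2}=s\sqrt{G_1}$, and the triangle inequality completes the proof. □

### A.3 PROOF OF THEOREM 2.4

Rescale so that $\sigma=1$, and take $\chi$ from Lemma A.3. Set

$$k=\lfloor\Lambda R\rfloor,\qquad k'=\Big\lfloor\frac{4R}{\tau^3\eta^6}\Big\rfloor,\qquad\theta=\frac{\tau^2\eta^6B}{R},\qquad s=\tau\eta.$$

*Removing the subspace.* If a positive semidefinite matrix has trace at most one, its $(l+1)$-th eigenvalue is at most $1/(l+1)$. Within the range of $Q_k$, remove the top $k'$ eigenvectors of the covariance of $Q_k\chi$, or all of them if there are fewer. Let $\Pi$ project onto what remains, and put $\psi=\Pi\chi$. Then

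$$\mathbb E\psi\psi^\top\preceq\frac{I}{k'+1}\preceq\frac{\tau^3\eta^6}{4R}I,\qquad\|(Q_k-\Pi)\varphi\|_{L^2}^2\le\frac{k'}{k+1}\le\eta^2.$$

*Describing the rest.* Let $f=P_\tau\psi$. Each term of Equation 5 is at most $\eta^6/2$, so $V_\theta(f)\le\eta^2$. Lemma A.1 gives $G_1\le1/\tau$ and $G_2\le1/\tau^2$, so $s^2G_1$ and $s^2G_2$ are at most $\eta^2$. Lemma A.5 provides $A$ and $\hat f$ with

$$I(x;A\mid y)\le\frac{3}{2\tau^2\theta}=\frac{3R}{2\tau^4\eta^6B}\le\frac{\Lambda R}{B},\qquad\|f-\hat f\|_{L^2}\le3\eta.$$

*Collecting the errors.* We have

$$Q_k\varphi-\hat f=(Q_k-\Pi)\varphi+\Pi(\varphi-P_\tau\varphi)+\Pi P_\tau(\varphi-\chi)+(f-\hat f).$$

Both $\Pi$ and $P_\tau$ are contractions in $L^2$. The four terms therefore have norms at most $\eta$, $\omega(\tau)$, $\varepsilon$ and $3\eta$. The conditional mean $\mathbb E[Q_k\varphi\mid A,y]$ is at least as accurate as $\hat f$, which proves Equation 2. □

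### A.4 PROOFS OF PROPOSITION 2.3 AND THE COROLLARIES

*Proof of Proposition 2.3.* We may assume $k\le d$. Choose a channel of rate at most $\rho$ whose squared error is at most $\Delta(k,\rho)^2+\eta^2/2$. Given the labels, simulate its $B$ independent uses together by (E3). This costs at most $4B\rho+5$ bits on average. The residuals are i.i.d. with mean zero, so their sum has the same normalized error as a single residual.

For $k\ge1$, round each principal coordinate of $S$ at random, without bias, to an adjacent multiple of $\eta\sigma\sqrt{B/k}$. The rounding error has mean zero, is orthogonal to the range of $Q_k$, and adds at most $\eta^2/4$ to the squared error.

The resulting integers $n_l$ satisfy $k^{-1}\sum_l\mathbb E|n_l|\le1/\eta$ by Cauchy–Schwarz. A sign bit and an Elias code describe $n_l$ in at most $2+2\log_2(1+|n_l|)$ bits. By Jensen's inequality, their expected total is at most $2k\log_2(4/\eta)$. □

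*Proof of Corollary 2.6.* Let $M$ consist of the transcript, all labels and all randomness of the protocol. Fix the labels, the randomness and the batches of all clients other than $j$. These are independent of client $j$'s latent vectors. The transcript is then determined by client $j$'s uploaded string, whose possible values form a prefix-free set. The entropy of this string in bits is at most its expected length. Hence $M$ satisfies the information bound of Theorem 2.4 for client $j$, with $R=R_j$.

For fixed labels and randomness, the inputs consistent with a transcript form a product set. The batches are therefore independent given $M$. If $\varepsilon_j$ is the error of $\mathbb E[S_j\mid M]$, conditional variances add and give

$$\sum_jB_j\sigma_j^2\varepsilon_j^2\le\varepsilon^2\sum_jB_j\sigma_j^2.$$

By Theorem 2.4 and Proposition 2.3, client $j$'s split code has the stated cost and error at most $\varepsilon_j+\omega_j(\tau)+5\eta$. Run these codes with independent randomness. Their error vectors are independent with mean zero, so Minkowski's inequality with weights $B_j\sigma_j^2$ completes the proof. □

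*Proof of Corollary 2.5.* The upper bound is Proposition 2.3. For the lower bound, take $M$ as in the preceding proof. Theorem 2.4 supplies a pair with $k+B\rho\le2\Lambda R$ and $\Delta(k,\rho)\le\varepsilon+\omega(\tau)+4\eta$. □

## B PROOFS FOR NEURAL NETWORKS

### B.1 PROOF OF PROPOSITION 3.1

Since $(1-(1-\tau)^{n/2})^2\le n\tau$, the Hermite expansion gives $\sigma^2\omega(\tau)^2\le\tau\,\mathbb E\|\nabla_xg\|^2$.

Let $\delta_l$ be the derivative of the loss in $z_l$, so that the gradient in $W_l$ is $\delta_lh_{l-1}^\top$. Cross-entropy has gradient norm at most $\sqrt2$ and Hessian Frobenius norm at most one. Consequently,

$$\|\nabla_xz_l\|_{\rm op}\le\beta^l,\qquad\|\delta_l\|\le\sqrt2\beta^{D-l},\qquad\|\nabla_x\delta_D\|\le\beta^D.$$

Differentiating $\delta_l=\mathrm{act}'(z_l)\odot W_{l+1}^\top\delta_{l+1}$ gives $\|\nabla_x\delta_l\|\le\sqrt2\beta^D+\beta\|\nabla_x\delta_{l+1}\|$. Hence $\|\nabla_x\delta_l\|\le\sqrt2D\beta^{2D}$. Also, $\|\nabla_xh_{l-1}\|^2\le a_{l-1}\beta^{2(l-1)}$. The product rule yields

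$$\|\nabla_x(\delta_lh_{l-1}^\top)\|^2\le4D^2\beta^{4D}\big(\|h_{l-1}\|^2+a_{l-1}\big).$$

Summing over $l$ and taking expectations proves the claim. □

### B.2 PROOF OF THEOREM 3.2

Let $u=Ux$ and $\gamma_i=\mathbf 1\{\langle w_i,u\rangle>0\}$. Both gradients have the form $g=H\gamma v^\top$, where $v$ is standard Gaussian in $\mathbb R^p$ and $n\|H\|_{\rm op}^2\le\nu$:

| Layer | $H$ | $v$ | $p$ | $\nu$ | Parameters $d$ |
|---|---|---|---|---|---|
| $U$ | $W^\top$ | $x$ | $a_0$ | $2n^2/a$ | $aa_0$ |
| $W$ | $I$ | $u$ | $a$ | $n$ | $na$ |

We treat each layer as a separate problem. In both cases $\sigma^2\le\nu p$.

*Noise sensitivity.* Let $v_\tau=\sqrt{1-\tau}\,v+\sqrt\tau z$. The gate $\gamma_i$ changes with probability $\arcsin(\sqrt\tau)/\pi\le\sqrt\tau/2$. This event depends only on the direction of $(v,z)$, so it is independent of $\|(v,z)\|^2$, which has mean $2p$. Also, $\mathbb E\|v-v_\tau\|^2\le2\tau p$. Jensen's inequality now gives

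$$\sigma^2\omega(\tau)^2\le\mathbb E\|g(x)-g(x_\tau)\|^2\le2\nu(2\tau p)+2\nu\sqrt\tau\,p\le6\nu p\sqrt\tau. \tag{9}$$

*Descriptions of one sample.* If $I(x;A)\le\rho$, then $I(v;A,\gamma_i)\le\rho+1$. By Jensen's inequality and Lemma A.2,

$$\mathbb E\|\mathbb E[\gamma_iv\mid A]\|^2\le\mathbb E\|\mathbb E[v\mid A,\gamma_i]\|^2\le2(\rho+1).$$

Summing over $i$ and centering gives

$$\|\mathbb E[\varphi\mid A]\|_{L^2}^2\le2\nu(\rho+1). \tag{10}$$

*Spectral tail.* We show that, for some $t_q>0$,

$$\|Q_k\varphi\|_{L^2}^2\ge t_q\,\nu p\qquad\text{whenever }k\le d/(4q^2). \tag{11}$$

Hermite components are orthogonal, so it suffices to prove this for one component of $\varphi$.

For the layer $U$, let $x^\perp=x-U^\top u$. The component that is linear in each of $u$ and $x^\perp$ equals $(2\pi)^{-1/2}W^\top Wu\,(x^\perp)^\top$. Its covariance has $a(a_0-a)\ge d/2$ eigenvalues that are at least $n^2/(8\pi a^2)$. Removing any $k\le d/4$ directions leaves a trace of at least $\nu p/(64\pi)$.

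For the layer $W$, identify the degree-$q$ Hermite space isometrically with symmetric $q$-tensors. The degree-$q$ part of $\mathrm{ReLU}(\langle w,u\rangle)$ corresponds to $\kappa_q\|w\|^{1-q}w^{\otimes q}$. Here $\kappa_q=\mathrm{He}_{q-2}(0)/\sqrt{2\pi q!}$, which is nonzero because $q$ is even. Differentiating in the direction $(\xi_1,\dots,\xi_n)$ gives

$$\kappa_q\,\mathrm{Sym}\sum_iw_i^{\otimes(q-1)}\otimes(\xi_i^\parallel+q\,\xi_i^\perp),$$

where $\xi_i^\parallel$ and $\xi_i^\perp$ are the parts of $\xi_i$ along and orthogonal to $w_i$.

A single summand has squared norm $\kappa_q^2(\|\xi_i^\parallel\|^2+q\|\xi_i^\perp\|^2)$. The covariance of this component therefore has trace at least $\kappa_q^2na$. Symmetrization is a contraction, so $q$-spreadness bounds its operator norm by $2q^2\kappa_q^2$. Removing $k\le na/(4q^2)$ directions leaves a trace of at least $\kappa_q^2na/2$. Equation 11 follows with $t_q=\min\{\kappa_q^2/2,\,1/(64\pi)\}$.

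*Lower bound.* Take $a_q=8/t_q$ and $\varepsilon_q=\sqrt{t_q}/6$. By Equations 3, 10 and 11,

$$\Delta(k,\rho)^2\ge t_q/2\qquad\text{if }k\le d/(4q^2)\text{ and }\rho\le t_qp/8.$$

Equations 9 and 11 give $\omega(\tau)^2\le6\sqrt\tau/t_q$. Choose $\tau$ and $\eta$, depending only on $q$, with $\omega(\tau)\le\varepsilon_q$ and $4\eta\le\varepsilon_q$. The right side of Equation 2 is then at most $\sqrt{t_q}/2$, which is less than $\sqrt{t_q/2}$. Theorem 2.4 thus forces

$$\Lambda R\ge\min\{d/(4q^2),\ t_qBp/8\}.$$

Up to a factor depending on $q$, the cost is therefore at least each of $\min\{aa_0,Ba_0\}$ and $\min\{na,Ba\}$. The sum of these two quantities is at least $\mathsf m$.

*Upper bound.* Uploading a rounded layer gradient costs $O(d\log(2/\varepsilon))$ bits by Proposition 2.3. Alternatively, the client can send $v_\tau$ for each sample at rate $\frac p2\ln(1/\tau)$, using (E3), and the server can evaluate the gradient there. The resulting errors are i.i.d. with mean zero. By Equations 9 and 11, the choice $\tau=(t_q\varepsilon^2/6)^2$ gives error at most $\varepsilon$.

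Sending $x_\tau$ serves both layers and gives the first term of $\mathsf m$. Sending $u_\tau$ and the gradient in $U$ gives the second. Sending both gradients gives the third. □

### B.3 PROOF OF PROPOSITION 3.3

Let $d=B\lceil\ln B\rceil$, and let $\varphi$ be uniform on the $2d$ signed coordinate vectors, with no labels. The multiset of the $B$ values determines $S$. Describing it takes $\lceil\log_2\binom{2d+B-1}{B}\rceil=O(B\log\log B)$ bits.

Let $J$ be the index of the nonzero coordinate of $\varphi$. For any $A$ of rate at most $\rho$, Fano's inequality gives

$$\mathbb E\|\mathbb E[\varphi\mid A]\|^2\le\mathbb E\max_l\Pr(J=l\mid A)\le\frac{\rho+\ln2}{\ln d}.$$

By Equation 3, $\Delta(k,\rho)^2\ge1-k/d-(\rho+\ln2)/\ln d$. An error of at most $1/2$ therefore requires $k\ge d/4$ or $\rho\ge\frac12\ln d-\ln2$. In either case, $k+B\rho=\Omega(B\log B)$. □
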